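# The Price of Monotone References in Reference Governor-Based Fault Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much detection performance a reference governor can lose by moving each reference monotonically toward its target, as the At Once Reference Governor (AORG) does during transients. We consider $f$ stable linear Gaussian modes driven by $m$ references, with the mode constant while data are collected. Performance is measured by the exponential decay rate of the misidentification probability. The benchmark is the best schedule of set-points, visited in any order, in the box spanned by the initial and desired references. First, assuming that slow monotone sequences satisfy the constraints, we construct an open-loop monotone sequence that loses a factor of at most $O(\min\{m^{4/3},\ln^2 f\})$. It is then shown that neither order can be improved, even with output feedback and randomization. Isolating one failure among identical actuators forces a loss of order $\ln^2 f$. A system with $m$ references, $m$ sensors, and exponentially many modes forces a loss of order $m^{4/3}$.

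## 1 Introduction

A Reference Governor (RG) protects a stabilized system against constraint violations by replacing the desired reference with an Auxiliary Reference (AR) [2]. The AR also excites the system, so it influences how quickly a fault becomes visible. Hosseinzadeh, Kolmanovsky, Baruah, and Sinopoli [1] exploited this in the At Once Reference Governor (AORG). It selects a whole AR sequence so as to reduce a bound on the probability of misidentifying the operating mode. During a transient, the AORG moves every component of the AR toward its target and never back. This rule underlies the convergence argument in [1], but it also limits the experiments that the governor can perform.

Input design for fault diagnosis has been studied extensively; see the survey [3] and the recent work [4]. The criterion in [1] builds on the Bhattacharyya bounds of [5,6]. These works optimize an input for a given system. Irreversible inputs have been considered in statistics, in one-at-a-time plans [7] and stepped-wedge trials [8], where factors switch between two levels. To the best of our knowledge, the worst-case cost of monotonicity in multi-model detection has not been determined. An RG can move many references by small amounts simultaneously, and this freedom turns out to matter.

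This paper finds the order of that cost for stable linear Gaussian modes, measured by error exponents against unrestricted set-point schedules. The contributions are: 1) an open-loop monotone design that loses at most $O(\min\{m^{4/3},\ln^2f\})$ when slow monotone sequences are admissible, 2) a lower bound of order $\ln^2 f$ for systems with $f$ modes, and 3) a lower bound of order $m^{4/3}$ for systems with $m$ references. The lower bounds cover all causal monotone policies and all detectors. No change of cost function, planning interval, or infeasibility handling can therefore remove them.

Several classical ideas enter the proofs. Lemma 4 combines Gaussian sign rounding [9] with a change of density in the spirit of Maurey [10] and multiplicative reweighting [11]. Lemma 5 is a causal version of the Birman–Solomjak entropy bound [12]. Lemma 6 uses Gluskin's random polytope method [13], and Lemma 7 uses iterated rounding as in [14]. All four are proved here in the required form.

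Section 2 formulates the problem. Section 3 constructs the monotone AR and bounds its loss. Section 4 proves the two lower bounds. Section 5 discusses an example, and Section 6 gives the conclusions.

**Notation.** The Euclidean, $\ell_1$, and maximum norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$. The vector $e_j$ is the $j$th coordinate vector, $\mathbf 1$ is the vector of ones, and $\preceq$ is the semidefinite order. Integrals without limits are over $[0,1)$. The set of right-continuous nondecreasing functions from $[0,1)$ to $[0,1]$ is denoted by $\mathcal H$.

## 2 Problem Statement

Under the controller currently in use, let the system in mode $\mu\in\{0,\dots,f-1\}$, $f\ge2$, be

$$
x(t+1)=A_\mu x(t)+B_\mu v(t)+\omega_\mu(t),\qquad y(t)=Cx(t)+\xi(t), \tag{1}
$$

where $v(t)\in\mathbb R^m$ is the AR and mode $0$ is fault-free. The initial state is Gaussian, possibly degenerate. The noises are white and Gaussian, with zero means and covariances $H_{\omega_\mu}$ and $H_\xi$. They are independent of each other and of $x(0)$. The mode is constant over $[0,T]$ and has prior probability $p_\mu>0$. The number of outputs is arbitrary.

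**Assumption 1.** Every $A_\mu$ is strictly Schur, and $H_\xi$ is positive definite.

Let $v(-1)=v^0$, and let the desired reference $r$ be constant. During the transient, the AORG [1, Sections 3.2 and 4.3.1] generates

$$
v(t)=v(t-1)+K_t\,(r-v(t-1)), \tag{2}
$$

where $K_t$ is diagonal with entries in $[0,1]$. Write $v(t)=v^0+R\theta(t)$, with $R=\operatorname{diag}(r-v^0)$ and $\theta(-1)=0$. Then (2) says exactly that $\theta(t)\in[0,1]^m$ is componentwise nondecreasing. We call such a sequence *monotone*. It is *admissible* if it also meets the governor's state, input, and recoverability constraints.

**Assumption 2.** There is $\Delta>0$, independent of $T$, such that every monotone sequence with $\|\theta(t)-\theta(t-1)\|_\infty\le\Delta$ for all $t$ is admissible.

Assumption 2 is used only for the construction in Section 3.

Let $J_T$ be the smallest probability of misidentifying the mode from the data up to time $T$. The *exponent* of a family of designs indexed by $T$ is $\liminf_{T\to\infty}-T^{-1}\ln J_T$. A *profile* is a right-continuous function $\phi:[0,1)\to[0,1]^m$ with finitely many constant pieces. It generates the set-point schedule $\theta(t)=\phi(t/T)$. We compare the suprema of the exponent over three classes:

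- $\mathcal E_{\rm sp}$: set-point schedules, which need not be monotone or admissible.
- $\mathcal E_{\rm ao}$: admissible monotone sequences chosen at once at time $0$.
- $\mathcal E_{\rm fb}$: *monotone policies*, admissible or not. Here $\theta(t)$ may depend on $y(0),\dots,y(t)$ and on a random seed known to the detector, and every resulting sequence is monotone.

Clearly $\mathcal E_{\rm ao}\le\mathcal E_{\rm fb}$. The last class includes an AORG that replans over successive intervals and holds the AR when replanning is infeasible. The steady-state probing of [1, Section 4.3.2] is not monotone and is outside this class.

**Problem 1.** Determine the worst-case growth of $\mathcal E_{\rm sp}/\mathcal E_{\rm ao}$ and $\mathcal E_{\rm sp}/\mathcal E_{\rm fb}$ as a function of $m$, and as a function of $f$.

## 3 Monotone AR Sequences for Detection

### 3.1 Preliminaries

For a deterministic AR sequence, let $\eta_\mu$ and $\Psi_\mu$ be the mean and full covariance of $(y(0),\dots,y(T))$ in mode $\mu$. The Bhattacharyya distance between two modes is

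$$
\rho_{\mu\nu}=\tfrac14(\eta_\mu-\eta_\nu)^\top(\Psi_\mu+\Psi_\nu)^{-1}(\eta_\mu-\eta_\nu)+b_{\mu\nu}(T),
$$

where $b_{\mu\nu}(T)\ge0$ depends only on the covariances, and hence not on the AR.

**Proposition 1 ([5,6]).** With $\rho=\min_{\mu\ne\nu}\rho_{\mu\nu}$,

$$
\tfrac12(\min_\mu p_\mu)\,e^{-2\rho}\le J_T\le \tfrac f2\,e^{-\rho}.
$$

**Remark 1.** No finite bound is possible against a benchmark that includes rapidly varying inputs. Take the scalar modes $y(t)=v(t-1)+\xi(t)$ and $y(t)=v(t-2)+\xi(t)$, initially at rest, with $v^0=0$ and $r=H_\xi=1$. Then $\rho=\frac18\sum_t(v(t)-v(t-1))^2$. This is at most $1/8$ for a monotone sequence and equals $T/8$ for an alternating one.

The next lemma shows that, to leading order, a monotone AR probes only the steady-state gains. Define

$$
G_\mu=C(I-A_\mu)^{-1}B_\mu,\qquad S_\mu=C(I-A_\mu)^{-1}H_{\omega_\mu}(I-A_\mu)^{-\top}C^\top+H_\xi,
$$

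$$
[\,d_{\mu\nu}\;\;D_{\mu\nu}\,]=\tfrac12(S_\mu+S_\nu)^{-1/2}(G_\mu-G_\nu)\,[\,v^0\;\;R\,].
$$

**Lemma 1.** Suppose that Assumption 1 holds, $\theta(t)\in[0,1]^m$, and the total variation of $\theta$ is bounded independently of $T$. Then

$$
\rho_{\mu\nu}=b_{\mu\nu}(T)+\sum_{t=0}^{T-1}\|d_{\mu\nu}+D_{\mu\nu}\theta(t)\|^2+O(\sqrt T).
$$

**Proof.** Put $v(T)=v(T-1)$. Let $a(t)=(G_\mu-G_\nu)v(t)$ and $z(t)=(S_\mu+S_\nu)^{-1}a(t)$, and denote the stacked vectors by $a$ and $z$. The deviation $\tilde x(t)=\mathbb E[x(t)]-(I-A_\mu)^{-1}B_\mu v(t)$ satisfies

$$
\tilde x(t+1)=A_\mu\tilde x(t)-(I-A_\mu)^{-1}B_\mu\,(v(t+1)-v(t)).
$$

Hence $\sum_t\|\tilde x(t)\|=O(1)$, and $\eta=\eta_\mu-\eta_\nu$ satisfies $\|\eta-a\|=O(1)$.

Let $\Psi=\Psi_\mu+\Psi_\nu$. By stability, there is $\lambda<1$ such that its blocks obey

$$
\|\Psi_{ts}\|=O(\lambda^{|t-s|}),\qquad \sum_{s=0}^T\Psi_{ts}=S_\mu+S_\nu+O(\lambda^t+\lambda^{T-t}).
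$$

The second estimate holds because the state covariance converges geometrically and $S_\mu$ is the sum of the stationary output autocovariances. Bounded variation gives $\sum_{t,s}\lambda^{|t-s|}\|z(s)-z(t)\|=O(1)$. Consequently $\|\Psi z-a\|=O(1)$. Since $\|\Psi^{-1}\|=O(1)$ and $\|\eta\|,\|z\|=O(\sqrt T)$,

$$
\eta^\top\Psi^{-1}\eta=\eta^\top z+\eta^\top\Psi^{-1}(\eta-\Psi z)=a^\top z+O(\sqrt T).
$$

Dividing by four proves the claim. ∎

In particular, a profile $\phi$ gives

$$
\rho_{\mu\nu}=b_{\mu\nu}(T)+T\,Q_{\mu\nu}(\phi)+O(\sqrt T),\qquad Q_{\mu\nu}(\phi)=\int\|d_{\mu\nu}+D_{\mu\nu}\phi\|^2. \tag{3}
$$

### 3.2 Construction of the AR

A *probing list* consists of vectors $w_1,\dots,w_L\in\mathbb R^m$ and weights $\alpha_l>0$ such that $\sum_l\alpha_l=1$ and $\sum_l|w_{l,j}|\le1$ for every channel $j$. The entries of $w_l$ may have either sign.

**Lemma 2.** For every probing list there is a nondecreasing profile $\psi$, with $\psi(0)=0$, such that for all $d$ and $D$,

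$$
\int\|d+D\psi\|^2\ge\tfrac12\|d\|^2+\tfrac1{32}\sum_l\alpha_l\|Dw_l\|^2 .
$$

**Proof.** Hold $\psi=0$ for a duration $1/2$. Then process $l=1,\dots,L$ in order. Split $w_l=w_l^+-w_l^-$ into positive and negative parts. From the current level $c$, hold the levels $c$, $c+w_l^+$, and $c+w_l^++w_l^-$ for durations $\alpha_l/8$, $\alpha_l/4$, and $\alpha_l/8$. The resulting profile is nondecreasing and stays in $[0,1]^m$.

Let $z_0,z_1,z_2$ be the values of $d+D\psi$ at these three levels. Then $Dw_l=-z_0+2z_1-z_2$, and convexity gives

$$
\tfrac1{16}\|Dw_l\|^2\le\tfrac14\|z_0\|^2+\tfrac12\|z_1\|^2+\tfrac14\|z_2\|^2 .
$$

Multiply by $\alpha_l/2$, sum over $l$, and add the contribution of the initial hold. ∎

Fix a profile $\phi$ and put $\Gamma=\int\phi\phi^\top$, so that $\Gamma\succeq0$ and $\Gamma_{jj}\le1$. We seek a probing list and a small $\Lambda\ge1$ such that

$$
\operatorname{tr}(D_{\mu\nu}\Gamma D_{\mu\nu}^\top)\le\Lambda\sum_l\alpha_l\|D_{\mu\nu}w_l\|^2\quad\text{for all }\mu\ne\nu. \tag{4}
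$$

**Lemma 3.** There is a probing list satisfying (4) with $\Lambda=8m^{4/3}$.

**Proof.** Write $\Gamma=\sum_{l=1}^m g_lg_l^\top$, with orthogonal $g_l$ in order of decreasing norm. Let $k=\lfloor m^{2/3}\rfloor$ and $\Gamma_k=\sum_{l\le k}g_lg_l^\top$. Since $\operatorname{tr}\Gamma\le m$, the remaining eigenvalues are at most $m/(k+1)$. Thus $\Gamma\preceq\Gamma_k+m^{1/3}I$.

Take the vectors $g_l/(2\sqrt k)$, $l\le k$, with weights $1/(2k)$, and the vectors $e_j/2$, $j\le m$, with weights $1/(2m)$. They form a probing list because $\sum_{l\le k}|g_{l,j}|\le\sqrt{k\Gamma_{jj}}\le\sqrt k$. Moreover,

$$
\sum_l\alpha_lw_lw_l^\top=\frac{\Gamma_k}{8k^2}+\frac{I}{8m}\succeq\frac{\Gamma}{8m^{4/3}}. \qquad ∎
$$

**Lemma 4.** There is a probing list satisfying (4) with $\Lambda=3.2\cdot10^5\lceil400\ln f\rceil^2$.

**Proof.** Denote the nonzero matrices $D_{\mu\nu}$ by $D_1,\dots,D_F$, where we may assume $1\le F<f^2$. Say that $s\in\{\pm1\}^m$ *serves* $i$ if $\|D_is\|^2\ge\operatorname{tr}(D_i\Gamma D_i^\top)/1600$. We first show that, for any positive weights $\beta_i$ summing to one, some $s$ serves indices of total weight at least $0.02$.

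Let $X^\ast$ maximize $\sum_i\beta_i\ln\operatorname{tr}(D_iXD_i^\top)$ over positive semidefinite $X$ with unit diagonal. Put $\sigma_i^2=\operatorname{tr}(D_iX^\ast D_i^\top)>0$. First-order optimality gives

$$
\sum_i\beta_i\,\frac{\operatorname{tr}(D_iXD_i^\top)}{\sigma_i^2}\le1 \tag{5}
$$

for every feasible $X$, including $X=ss^\top$. It also holds for $X=\Gamma$, since raising the diagonal of $\Gamma$ makes it feasible.

Draw $i$ with probabilities $\beta_i$ and, independently, $g\sim\mathcal N(0,X^\ast)$. Set $s=\operatorname{sign}(g)$, $U=D_is/\sigma_i$, and $V=D_ig/\sigma_i$. The identity $\mathbb E[sg^\top]=\sqrt{2/\pi}\,X^\ast$ gives $\mathbb E[U^\top V]=\sqrt{2/\pi}$. By (5), $\mathbb E\|U\|^2\le1$. Given $i$, the vector $V$ is centered Gaussian with $\mathbb E\|V\|^2=1$, so $\mathbb E\|V\|^4\le3$. Hölder's inequality yields

$$
\sqrt{2/\pi}\le\tfrac14+\big(3\,\mathbb P(\|U\|\ge\tfrac14)\big)^{1/4}.
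$$

Hence $\mathbb P(\|U\|\ge1/4)\ge0.03$. By (5) and Markov's inequality, $\operatorname{tr}(D_i\Gamma D_i^\top)>100\sigma_i^2$ has probability at most $0.01$. So $s$ serves $i$ with probability at least $0.02$, and some realization of $s$ has the claimed property.

Now give every index weight one and perform $k=\lceil400\ln f\rceil$ rounds. In round $l$, choose $s_l$ serving at least $2\%$ of the current total weight, and halve the weights of the served indices. If $i$ is served $n_i$ times, then $2^{-n_i}\le f^2\,0.99^k\le e^{-k/200}$. Thus $n_i\ge k/200$. The list $w_l=s_l/k$, $\alpha_l=1/k$ therefore satisfies (4) with $\Lambda=200\cdot1600\,k^2$. ∎

### 3.3 Detection Performance

**Theorem 1.** There is an absolute constant $c>0$ such that, under Assumptions 1 and 2,

$$
\mathcal E_{\rm ao}\ge\frac{c\,\mathcal E_{\rm sp}}{\min\{m^{4/3},\ln^2f\}} .
$$

The bound remains valid if the AR is required to reach $r$ by the end of the interval.

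**Proof.** Fix a profile $\phi$. Take the better of the lists in Lemmas 3 and 4, and let $\psi$ be given by Lemma 2. By (4),

$$
Q_{\mu\nu}(\phi)\le2\|d_{\mu\nu}\|^2+2\operatorname{tr}(D_{\mu\nu}\Gamma D_{\mu\nu}^\top)\le64\Lambda\,Q_{\mu\nu}(\psi).
$$

In the sequence $\psi(t/T)$, replace each jump by a linear ramp of $\lceil1/\Delta\rceil$ samples. Use the last $\lceil1/\Delta\rceil$ samples to ramp to $\mathbf 1$. For large $T$, the resulting sequence $\theta$ is monotone and admissible, and only $O(1)$ samples have changed. Lemma 1 and $b_{\mu\nu}\ge0$ give

$$
\rho_{\mu\nu}(\theta)\ge\frac{\rho_{\mu\nu}(\phi)}{64\Lambda}-O(\sqrt T).
$$

By Proposition 1, the exponent of $\theta$ is at least that of $\phi$ divided by $128\Lambda$. Taking the supremum over $\phi$ completes the proof. ∎

## 4 Limits on Detection Performance

Both systems in this section have $v^0=0$ and $r=\mathbf 1$, so that $v=\theta$. They have $x(0)=0$, $A_\mu=0$, no process noise, $H_\xi=I$, and equal priors. The constraint sets are taken large enough to be inactive, so Assumptions 1 and 2 hold.

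### 4.1 Dependence on the Number of Modes

The first bound rests on the fact that there are few well-separated monotone functions. To handle feedback, we need an approximation that does not look into the future.

**Lemma 5.** For every integer $n\ge1$ there is a map $h\mapsto\hat h$ on $\mathcal H$ that takes at most $16^n$ values and satisfies $\int(h-\hat h)^2\le6/n^2$. Moreover, $\hat h(s)$ depends only on the restriction of $h$ to $[0,s]$.

**Proof.** The function $H=\lfloor nh\rfloor$ is a sum of at most $n$ unit steps, possibly at coinciding times or at time zero. Divide $[0,1)$ into the cells $[i/n,(i+1)/n)$. Suppose that cell $i$ contains $N_i$ steps, at times $(i+z_l)/n$ with $0\le z_1\le\dots\le z_{N_i}<1$. Delay the $l$th of them to

$$
\frac1n\Big(i+\frac{\lceil lz_l\rceil}{l}\Big).
$$

Let $\hat H$ be the sum of the delayed steps, and put $\hat h=\hat H/n$. No step is advanced, and its delay depends only on its time and its rank in the cell. This proves causality.

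The $l$th delay interval lies in its cell and has length at most $1/(nl)$. Expanding the square gives

$$
\int(H-\hat H)^2\le\sum_i\sum_{l,l'\le N_i}\frac1{n\max\{l,l'\}}\le\sum_i\frac{2N_i}{n}\le2 .
$$

Since $|nh-H|\le1$, we obtain $\int(h-\hat h)^2\le(1+\sqrt2)^2/n^2\le6/n^2$.

There are at most $\binom{2n}{n}\le4^n$ choices of $(N_i)$. Within cell $i$, the integers $\lceil lz_l\rceil$ form a nondecreasing sequence of length $N_i$ in $\{0,\dots,N_i\}$. There are at most $4^{N_i}$ such sequences. The total count is therefore at most $16^n$. ∎

Consider $m=f-1$ identical actuators, each following its own reference, and let mode $\mu\ge1$ be the failure of actuator $\mu$:

$$
x(t+1)=\sum_{1\le j\le m,\ j\ne\mu}v_j(t),\qquad y(t)=x(t)+\xi(t). \tag{6}
$$

**Theorem 2.** Let $f\ge32$ and $n=\lfloor\log_{16}(f/2)\rfloor$. System (6) has $\mathcal E_{\rm sp}\ge1/16$. However, for every $T$ and every monotone policy,

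$$
J_T\ge\tfrac14\exp(-6T/n^2).
$$

In particular, $\mathcal E_{\rm fb}\le6/n^2$.

**Proof.** Put $v_0\equiv0$ and $\phi_0\equiv0$. For (6), we have $Q_{\mu\nu}(\phi)=\frac18\int(\phi_\mu-\phi_\nu)^2$. Choose $b$ with $2^b\ge f$. Let $\phi_j(s)$ be the inner product modulo two of the binary expansions of $j$ and $\lfloor2^bs\rfloor$. Any two of $\phi_0,\dots,\phi_m$ differ on half of $[0,1)$. Proposition 1 and (3) give $\mathcal E_{\rm sp}\ge1/16$.

Now fix a monotone policy and a detector. Define the residual

$$
\zeta(t)=\sum_{j=1}^mv_j(t)-y(t+1)=v_\mu(t)-\xi(t+1).
$$

Absorb $y(0)$ into the seed. Then $v(t)$ is a function of the seed and $\zeta(0),\dots,\zeta(t-1)$, and the decision is a function of the seed and all residuals.

Apply Lemma 5 to $h(s)=v_\mu(\lfloor sT\rfloor)$, and let $\hat v_\mu(t)$ be the average of $\hat h$ over $[t/T,(t+1)/T)$. It depends only on $v_\mu(0),\dots,v_\mu(t)$. The sequence $\hat v_\mu$ lies in a fixed set of at most $16^n$ sequences, and Jensen's inequality gives

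$$
\sum_{t=0}^{T-1}(\hat v_\mu(t)-v_\mu(t))^2\le6T/n^2. \tag{7}
$$

Run the same policy and detector in an auxiliary experiment where $\zeta(t)=\hat v_\mu(t)-\xi(t+1)$. This is well defined by causality. For a fixed seed and noise sequence, at most $16^n\le f/2$ decisions occur as $\mu$ varies. The auxiliary error probability $a$ is therefore at least $1/2$.

By (7) and the chain rule, the relative entropy of the auxiliary law of the mode, seed, and residuals with respect to their true law is at most $3T/n^2$. Let $J$ be the true error probability. Applying the data-processing inequality to the error event gives

$$
3T/n^2\ge a\ln\frac aJ+(1-a)\ln\frac{1-a}{1-J}\ge\tfrac12\ln\frac1J-\ln2 .
$$

Rearranging proves the claim. ∎

**Remark 2.** A bounded amount of backtracking does not remove this loss. Suppose that each channel, starting from zero, has total variation at most $B$. Apply Lemma 5 separately to its accumulated upward and downward motions, each divided by $B$. The same proof gives $J_T\ge\frac14\exp(-24B^2T/n^2)$ whenever $f\ge2\cdot256^n$. Retaining a constant fraction of $\mathcal E_{\rm sp}$ thus requires $B=\Omega(\ln f)$.

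### 4.2 Dependence on the Number of References

Throughout this subsection, let

$$
m\ge1000,\qquad k=\lfloor m^{2/3}\rfloor,\qquad\tau=10^{-4}k .
$$

We show that no monotone experiment can imitate a random schedule of $k$ set-points.

**Lemma 6.** There is a matrix $\Phi\in\{0,k^{-1/2}\}^{k\times m}$ such that, for every $h\in\mathcal H^m$, some $\delta\in\mathbb R^m$ satisfies

$$
\int(\delta^\top h)^2+\frac{\|\delta\|^2}{m}\le1,\qquad\|\Phi\delta\|\ge\tau. \tag{8}
$$

**Proof.** Choose the entries of $\Phi$ independently and uniformly, and denote its columns by $a_j$. We bound the probability that (8) has no solution for some $h$.

*Step 1: factorization.* If (8) has no solution, the map $(\delta^\top h,\delta/\sqrt m)\mapsto\Phi\delta$ has norm at most $\tau$. Extend it to $L_2\oplus\mathbb R^m$ with the same norm. This gives operators $\mathcal L:L_2\to\mathbb R^k$ and $N:\mathbb R^m\to\mathbb R^k$, each of norm at most $\tau$, such that

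$$
a_j=\mathcal Lh_j+Ne_j/\sqrt m .
$$

Since $N$ has rank at most $k$, we have $\sum_j\|Ne_j\|^2/m\le k\tau^2/m\le10^{-8}m$. Hence at least $m/2$ columns lie within $1/16$ of the set $\mathcal L\mathcal H$.

*Step 2: there are few such sets.* For any $\mathcal L$ of norm at most $\tau$, write $\mathcal Lu=\int u\,g$ with $g:[0,1)\to\mathbb R^k$. Each component of $g$ has $L_2$ norm at most $\tau$. The curve $\gamma(s)=\int_s^1g$ therefore has length at most $\tau\sqrt k$. Every element of $\mathcal H$ is a mixture of indicators of intervals $[s,1)$, $0\le s\le1$. Thus $\mathcal L\mathcal H$ is the convex hull of this curve.

Starting at $\gamma_0=\gamma(1)=0$, divide the curve into $L=\lceil32\tau\sqrt k\rceil$ arcs of length at most $1/32$, with successive endpoints $\gamma_1,\dots,\gamma_L$. Fix a $1/32$-net of the ball of radius $1/16$ in $\mathbb R^k$ with at most $5^k$ points. Put $z_0=0$. Inductively, $\|\gamma_l-z_{l-1}\|\le1/16$, so we can choose $z_l-z_{l-1}$ in the net with $\|\gamma_l-z_l\|\le1/32$.

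The convex hull of the $z_l$ is within Hausdorff distance $1/16$ of $\mathcal L\mathcal H$. There are at most $5^{kL}$ sequences $(z_l)$. For each one that arises from some operator, fix one such operator as its representative, independently of $\Phi$. Every $\mathcal L\mathcal H$ then lies within $1/8$ of $\mathcal L'\mathcal H$ for some representative $\mathcal L'$.

*Step 3: each set is small.* By Lemma 5 with $n=\lceil40\tau\rceil$, the set $\mathcal L'\mathcal H$ is covered by $16^n\le e^{k/16}$ balls of radius $1/16$. Its $3/16$-neighborhood is covered by the concentric balls of radius $1/4$.

Two points of $\{0,k^{-1/2}\}^k$ in one such ball differ in at most $k/4$ coordinates. By Hoeffding's inequality, a random column lies in that ball with probability at most $e^{-k/8}$. It therefore lies in the neighborhood with probability at most $e^{-k/16}$.

*Step 4: union bound.* By Steps 1 and 2, failure requires at least $m/2$ columns to lie in the $3/16$-neighborhood of one representative set. The columns are independent, so the probability of failure is at most

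$$
5^{kL}\,2^m\,e^{-km/32}.
$$

Since $L\le0.0032m+1$, $m\ge1000$, and $k\ge100$, its logarithm is at most $km(0.014-1/32)<0$. ∎

The vectors $\delta$ will serve as faults. The next lemma restricts them to a set small enough to be told apart with $m$ sensors.

**Lemma 7.** There is a set $\mathcal D\subset\mathbb R^m$ with $|\mathcal D|\le2^{8m}$ and the following property. For all $h\in\mathcal H^m$, $c\in\mathbb R^m$, and $\|\delta\|_1\le m$, some $\delta'\in\mathcal D$ satisfies

$$
\sup_s|(\delta'-\delta)^\top h(s)|\le4,\qquad c^\top\delta'\ge c^\top\delta .
$$

**Proof.** Let $\mathcal D$ consist of the vectors with $\|\delta'\|_1\le3m$ for which $\delta'_j\in2^{-l_j}\mathbb Z$, with integers $l_j\ge0$ and $\sum_jl_j\le m$. Then

$$
|\mathcal D|\,4^{-m}2^{-3m}\le\Big(\sum_{l\ge0}\ \sum_{z\in2^{-l}\mathbb Z}4^{-l}2^{-|z|}\Big)^m\le8^m,
$$

which proves the bound on $|\mathcal D|$.

We round $\delta$ in stages $l=0,1,\dots$. Stage $l$ changes only the coordinates in a set $\mathcal J_l$, with $\mathcal J_0=\{1,\dots,m\}$. Let $W=\sum_{j\in\mathcal J_l}h_j$. For each positive value $i$ taken by $\lfloor W/2\rfloor$, select a time $s_i$ at which it is taken. There are at most $|\mathcal J_l|/2$ such times.

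Confine each coordinate in $\mathcal J_l$ to a closed cell of the grid $2^{-l}\mathbb Z$ containing its current value. Also require the inner products with all $h(s_i)$ to remain unchanged. Move to a vertex of this nonempty polytope that maximizes the inner product with $c$. At most $|\mathcal J_l|/2$ coordinates of a vertex are interior to their cells. These form $\mathcal J_{l+1}$, and we stop when this set is empty.

Stage $l$ moves each coordinate by at most $2^{-l}$. If $\lfloor W(s)/2\rfloor=i\ge1$, monotonicity gives

$$
\sum_{j\in\mathcal J_l}|h_j(s)-h_j(s_i)|=|W(s)-W(s_i)|\le2 .
$$

Otherwise $W(s)<2$. In both cases, the inner product with $h(s)$ changes by at most $2^{1-l}$, and these changes sum to at most $4$.

Each coordinate moves by at most $2$ in total, so $\|\delta'\|_1\le3m$. If $l_j$ is the last stage with $j\in\mathcal J_l$, then $\delta_j'\in2^{-l_j}\mathbb Z$ and $\sum_jl_j=\sum_{l\ge1}|\mathcal J_l|\le m$. Hence $\delta'\in\mathcal D$. ∎

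**Theorem 3.** For every $m\ge1000$, there is a system with $m$ references, $m$ outputs, and $f\le2^{8m}+1$ modes that has $\mathcal E_{\rm sp}\ge2^{-23}$, while for every $T$ and every monotone policy,

$$
J_T\ge\frac1{4f^3}\exp(-25T/\tau^2).
$$

In particular, $\mathcal E_{\rm fb}\le25/\tau^2=O(m^{-4/3})$.

**Proof.** Let $\delta_1,\dots,\delta_{f-1}$ be the vectors $\delta'/\|\Phi\delta'\|$ with $\delta'\in\mathcal D$ and $\|\Phi\delta'\|\ge\tau$.

Given a monotone sequence, put $h(s)=v(\lfloor sT\rfloor)$ and take $\delta$ from Lemma 6. Then $\|\delta\|_1\le m$. Lemma 7 with $c=\Phi^\top\Phi\delta/\|\Phi\delta\|$ gives $\delta'\in\mathcal D$ with $\|\Phi\delta'\|\ge c^\top\delta'\ge\tau$ and $\int(\delta'^\top h)^2\le25$. Thus, for every monotone sequence, some index $i$ satisfies

$$
I_i:=\sum_{t=0}^{T-1}(\delta_i^\top v(t))^2\le\bar I:=25T/\tau^2. \tag{9}
$$

Next choose unit vectors $q_1,\dots,q_{f-1}\in\mathbb R^m$ with $\|q_i\pm q_j\|\ge\epsilon:=2^{-10}$ for $i\ne j$. To see that enough exist, take a maximal such family, of size $M$. The balls of radius $2\epsilon$ around its members and their negatives cover the shell $1-\epsilon\le\|z\|\le1$. Comparing volumes gives $2M(2\epsilon)^m\ge\epsilon$, so $M\ge2^{9m-11}\ge2^{8m}$.

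Define the system by

$$
C=I,\qquad B_0=I,\qquad B_i=I+q_i\delta_i^\top. \tag{10}
$$

Let $\phi$ visit the $k$ rows of $\sqrt k\,\Phi$ for equal durations. Then $\int\phi\phi^\top=\Phi^\top\Phi$. It follows that $Q_{0i}(\phi)=1/8$ and, for distinct $i,j\ge1$,

$$
8Q_{ij}(\phi)=2-2(q_i^\top q_j)(\Phi\delta_i)^\top(\Phi\delta_j)\ge2-2|q_i^\top q_j|\ge\epsilon^2 .
$$

Proposition 1 and (3) give $\mathcal E_{\rm sp}\ge2^{-23}$.

Finally, fix a monotone policy and a detector $\hat\mu$. Let $\mathbb P_i$ be the law of the seed and data in mode $i$. If $\mathbb P_0(\hat\mu=0)<1/2$, the error probability is at least $1/(2f)$ and we are done. Otherwise, by (9), there is an $i$ for which the event $\mathcal A=\{\hat\mu=0,\ I_i\le\bar I\}$ has $\mathbb P_0(\mathcal A)\ge1/(2f)$.

The likelihood ratio is $d\mathbb P_i/d\mathbb P_0=e^{Z-I_i/2}$, where

$$
Z=\sum_{t=0}^{T-1}(\delta_i^\top v(t))\,q_i^\top(y(t+1)-v(t)).
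$$

Successive conditioning gives $\mathbb E_0[e^{-Z-I_i/2}]=1$. By the Cauchy–Schwarz inequality,

$$
\mathbb P_0(\mathcal A)^2\le\mathbb P_i(\mathcal A)\,\mathbb E_0\big[1_{\mathcal A}\,e^{-Z+I_i/2}\big]\le\mathbb P_i(\mathcal A)\,e^{\bar I}.
$$

In mode $i$, the event $\mathcal A$ is an error. The error probability is therefore at least $\mathbb P_i(\mathcal A)/f\ge e^{-\bar I}/(4f^3)$. ∎

Theorems 1–3, together with $\mathcal E_{\rm ao}\le\mathcal E_{\rm fb}$, answer Problem 1.

**Corollary 1.** Consider systems satisfying Assumptions 1 and 2 with $\mathcal E_{\rm sp}>0$. The suprema of $\mathcal E_{\rm sp}/\mathcal E_{\rm ao}$ and of $\mathcal E_{\rm sp}/\mathcal E_{\rm fb}$ are both

1. $\Theta(m^{4/3})$ over systems with $m$ references and any number of modes;
2. $\Theta(\ln^2f)$ over systems with $f$ modes and any number of references.

**Remark 3.** The large number of modes in Theorem 3 cannot be avoided. By Theorem 1, a loss of order $m^{4/3}$ requires $\ln f=\Omega(m^{2/3})$. The constants above have not been optimized, so the results describe growth rates and are not numerically sharp for small systems.

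## 5 Illustrative Example

We return to system (6) to show why partial moves matter. The output covariance is the identity in every mode. By the Gaussian tail asymptotics, the exponent of a profile is exactly $\frac18\min_{\mu\ne\nu}\int(\phi_\mu-\phi_\nu)^2$, with $\phi_0=0$.

Suppose first that each reference makes one full step, as in a one-at-a-time plan. Among the $m$ step times and the endpoint $1$, two are at most $1/m$ apart. The exponent is then at most $1/(8m)$.

Now let $m\ge2$ and $b=\lceil8\ln m\rceil$. A Hamming ball of radius $b/4$ contains at most a fraction $e^{-b/8}$ of $\{0,1\}^b$. Greedy selection therefore gives $m$ words $c_1,\dots,c_m$ with pairwise distances at least $b/4$. Divide $[0,1)$ into $b$ equal slots, and in slot $l$ set

$$
\phi_j=\frac{l-1+c_{j,l}}{b}.
$$

This profile is nondecreasing. Any two of $\phi_0,\dots,\phi_m$ differ by at least $1/b$ in at least a quarter of the slots. Its exponent is thus at least $1/(32b^2)$.

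A common staircase carrying a small binary signature in each channel improves the order from $1/m$ to $1/\ln^2m$. By Theorem 2, no monotone policy improves this order further. An unrestricted schedule attains $1/16$ for every $m$.

## 6 Conclusion

This paper quantified the detection cost of the monotone update law used by the AORG. For stable linear Gaussian modes with slow monotone sequences admissible, the worst-case loss in error exponent relative to set-point schedules is $\Theta(m^{4/3})$ in the number of references and $\Theta(\ln^2f)$ in the number of modes. Both orders are attained by sequences computed at once, and feedback improves neither in the worst case. The two lower bounds come from different systems, and the exact joint dependence on $m$ and $f$ remains open. So does the loss when the constraints exclude part of the box between the initial and desired references.
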